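\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Probing for a planted clique: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
R\'acz and Schiffer showed that, up to logarithmic factors, it takes $n^2/k^2$ adaptive edge queries to detect a $k$-clique planted in $G(n,1/2)$, and $n^2/k^2+n$ queries to find it. We give a short, self-contained proof of their results, with the same constants and the same range of $k$.

The lower bounds come from one union bound, which compares a run of the algorithm with a run in which either the whole clique is removed or a single vertex is moved into or out of it. For all $1\le k<n$, this shows that $q$ queries find the clique with probability at most $5q/(n^2/k^2+n)+2/n$. The two upper bounds share one first moment estimate.
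\end{abstract}

\section{Introduction} \label{sec:intro}

How much of a random graph must be read in order to locate a clique hidden in it? R\'acz and Schiffer~\cite{RS20} answered this question up to logarithmic factors. The purpose of this note is to prove their answer more simply.

Let $G_\emptyset\sim G(n,1/2)$ have vertex set $[n]=\{1,\ldots,n\}$. For $L\subseteq[n]$, let $G_L$ be the graph obtained from $G_\emptyset$ by adding every missing edge inside $L$. Let $K$ be a uniformly random $k$-subset of $[n]$, independent of $G_\emptyset$. Then $G_K$ has the planted clique distribution $G(n,1/2,k)$.

An algorithm $A$ sees its input graph $G$ only through \emph{queries}: it names a pair of vertices and is told whether they are adjacent. Its next query, and its final output $A(G)$, may depend on the earlier answers and on independent random coins. Computation is free. To \emph{find} the clique is to output $K$ on input $G_K$. For \emph{detection} the output is a bit, and the \emph{risk} of $A$ is
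\[
R(A):=\p\big(A(G_\emptyset)=1\big)+\p\big(A(G_K)=0\big).
\]
Throughout, $\log$ means $\log_2$ and asymptotic notation refers to $n\to\infty$.

We prove the following two theorems. They are Theorems~1 and~2 of~\cite{RS20}, with the lower bounds in nonasymptotic form.

\begin{theorem}[Detection]\label{thm:detection}
Let $1\le k\le n$.
\begin{enumerate}[(a)]
\item Every algorithm $A$ that makes at most $q$ queries has $R(A)\ge 1-qk^2/n^2$. In particular, $R(A)\ge 1-o(1)$ if $q=o(n^2/k^2)$.
\item Fix $\eps,\eps_0>0$. If $k\ge(2+\eps)\log n$, then risk $o(1)$ can be achieved with at most
\[
(2+\eps_0)\frac{n^2}{k^2}\log^2 n
\]
queries, all chosen in advance.
\end{enumerate}
\end{theorem}

Finding the clique has a further cost that is nearly linear in $n$, however large the clique is.

\begin{theorem}[Finding the clique]\label{thm:finding}
Let $1\le k<n$.
\begin{enumerate}[(a)]
\item Every algorithm $A$ that makes at most $q$ queries satisfies
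\[
\p\big(A(G_K)=K\big)\le \frac{5q}{n^2/k^2+n}+\frac2n .
\]
In particular, this probability is $o(1)$ if $q=o(n^2/k^2+n)$.
\item Fix $\eps,\eps_0>0$. If $k\ge(2+\eps)\log n$, then $K$ can be found with probability $1-o(1)$ using at most
\[
(2+\eps_0)\frac{n^2}{k^2}\log^2 n+(1+\eps_0)\,n\log n
\]
queries.
\end{enumerate}
\end{theorem}

The remainder of this section compares the argument with earlier ones. Section~\ref{sec:algorithms} proves part~(b) of both theorems and Section~\ref{sec:lb} proves part~(a). These two sections are independent of each other, and they use no outside result other than Chebyshev's inequality.

\subsection{Motivation} \label{sec:motivation}

Most of the work in~\cite{RS20} goes into the lower bounds. The authors first reduce to an auxiliary problem about marked elements, and they obtain the $n^2/k^2$ term by computing a posterior distribution in that problem. For the linear term they pass to a second, stronger oracle, show by induction that its queries may be taken in a fixed order, and then estimate a hypergeometric expectation in three ranges of $k$.

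All of these steps can be dropped. Move one random vertex from the smaller of the two sets $K$ and $[n]\setminus K$ to the larger one. It is then hidden among more than $n/2$ vertices, so an algorithm that makes $o(n)$ queries to the \emph{altered} graph is unlikely to touch it or to guess it. If the algorithm does not touch it, then it behaves identically on the true graph. Adaptivity needs no separate treatment, because once the altered graph and the coins are fixed, the queries form a fixed list. The same comparison with the whole clique removed gives the $n^2/k^2$ term.

The algorithms of~\cite{RS20} are already simple, but one step of their analysis needs more than is written there. The largest clique in a sample of vertices is said to consist of planted vertices on the grounds that $G(n,1/2)$ has no large clique. This does not account for cliques that use both planted edges and unplanted vertices. Lemma~\ref{lem:unique} below handles these cliques and the null model in a single count. We also select the \emph{earliest} clique of a prescribed size instead of the largest clique, so that the count is needed for only one, nonrandom, size.

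\subsection{Related work} \label{sec:related}

The theorems are due to R\'acz and Schiffer~\cite{RS20}. So are the algorithms, apart from the selection rule just mentioned, as well as the use of Chebyshev's inequality and the bound on false positives in their analysis. Completing a clique from the common neighbors of a small part of it is an older device; see Dekel, Gurel-Gurevich, and Peres~\cite{DGGP14}. Lemma~\ref{lem:unique} is a version of the folklore argument that counts cliques by their overlap with the planted one.

Rashtchian, Woodruff, Ye, and Zhu~\cite{RWYZ21} gave a second proof of the $\Omega(n^2/k^2)$ bound for detection, for constant success probability and $k=o(\sqrt n)$. It also covers parity queries, but it relies on a clique partition theorem and on the communication lower bound for unique disjointness. Huleihel, Mazumdar, and Pal~\cite{HMP21} study the detection of planted dense subgraphs and address the logarithmic gap in Theorem~\ref{thm:detection}, which we do not. Huleihel~\cite{H26} proves an ``edge-hit'' bound for detecting arbitrary planted subgraphs with nonadaptive queries. Our proof of Theorem~\ref{thm:detection}(a) is the same union bound, applied under a coupling that allows adaptivity. The underlying observation, that few queries are likely to miss every planted edge, is already in~\cite{RS20}.

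Our main simplification concerns the linear term in Theorem~\ref{thm:finding}(a), for which we know of no earlier proof besides the original one; Mardia, Asi, and Chandrasekher~\cite{MAC20}, for example, quote it from there. The closest precedent for our argument is in~\cite[Sections~1.2 and~6.1]{RWYZ21}, where all but one vertex of a planted biclique is revealed in the course of a communication lower bound for matrix-vector queries. We apply that idea directly to edge queries, and we apply it to the complement of $K$ when $k>n/2$. Finally, the principle behind Lemma~\ref{lem:compare}, that two runs agree until they meet a difference between their inputs, is standard. It underlies the sensitivity bounds for decision trees~\cite{Nisan91}.

\section{Algorithms} \label{sec:algorithms}

In this section $k\ge(2+\eps)\log n$ and $n$ is large. Fix $\delta>0$ so small that $3\delta\le\eps$ and $(2+3\delta)^2/2\le 2+\eps_0$; then also $\delta\le\eps_0$. Set
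\[
s:=\lfloor(1+\delta)\log n\rfloor,\qquad r:=2s+1,\qquad m:=\Big\lfloor(2+3\delta)\frac nk\log n\Big\rfloor\le n .
\]
Both algorithms begin by querying all pairs in $[m]$, at a cost of at most $m^2/2\le(2+\eps_0)(n/k)^2\log^2n$ queries, and looking for an $r$-clique.

This sample is likely to contain $r$ planted vertices. Indeed, $X:=|K\cap[m]|$ has mean $mk/n$, which lies between $r+\delta\log n-2$ and $(2+3\delta)\log n$. The events $\{i\in K\}$ are pairwise nonpositively correlated, so $\Var(X)\le\E X$. By Chebyshev's inequality,
\begin{equation}\label{eq:sample}
\p\big(|K\cap[m]|<r\big)\le\frac{(2+3\delta)\log n}{(\delta\log n-2)^2}=o(1).
\end{equation}
The next lemma rules out spurious cliques.

\begin{lemma}[No other clique]\label{lem:unique}
Fix $C\subseteq[n]$ with $|C|\le r$. The probability that $G_C$ has an $r$-clique different from $C$ is $o(1)$, uniformly in $C$.
\end{lemma}

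\begin{proof}
An $r$-set $D\ne C$ has $j\ge1$ vertices outside $C$. For a given $j$ there are at most $\binom{r}{r-j}n^j\le(rn)^j$ such sets. Each of the $j$ vertices lies in $r-1=2s$ pairs of $D$, and a pair is counted at most twice in this way, so at least $js$ pairs of $D$ are not contained in $C$. Hence $D$ is a clique of $G_C$ with probability at most $2^{-js}$. The probability in the lemma is therefore at most $\sum_{j\ge1}(rn2^{-s})^j$, which tends to zero because $rn2^{-s}\le 2rn^{-\delta}\to0$.
\end{proof}

\subsection{Detecting the clique}

\begin{proof}[Proof of Theorem~\ref{thm:detection}(b)]
Query all pairs in $[m]$, and output $1$ exactly when $[m]$ contains an $r$-clique. On input $G_\emptyset$ the error probability is $o(1)$ by Lemma~\ref{lem:unique} with $C=\emptyset$. On input $G_K$ it is $o(1)$ by~\eqref{eq:sample}.
\end{proof}

\subsection{Finding the clique}

The earliest $r$-clique should consist of the first $r$ planted vertices, and $s$ of these are enough to recognize the rest.

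\begin{proof}[Proof of Theorem~\ref{thm:finding}(b)]
The algorithm has two steps.
\begin{itemize}
\item \textbf{Step 1:} Query all pairs in $[m]$. Among the $r$-cliques in $[m]$, choose one, $D$, whose largest vertex is as small as possible. If there is none, give up.
\item \textbf{Step 2:} Query all pairs that meet the $s$ smallest vertices of $D$. Output these $s$ vertices together with their common neighbors.
\end{itemize}
Step~2 makes at most $sn\le(1+\eps_0)n\log n$ queries, so the total is as claimed.

By~\eqref{eq:sample}, it suffices to bound the failure probability conditionally on a value of $K$ with $|K\cap[m]|\ge r$. Let $C$ consist of the $r$ smallest elements of $K$, and let $t:=\max C\le m$. Since $C$ is a candidate in Step~1, we have $D\subseteq[t]$. Since $K\cap[t]=C$, the graphs $G_K$ and $G_C$ agree on $[t]$. Thus $D$ is an $r$-clique of $G_C$, and Lemma~\ref{lem:unique} shows that $D\ne C$ has probability $o(1)$.

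The probability that some vertex outside $K$ is adjacent to all of the $s$ smallest elements of $K$ is at most $n2^{-s}=o(1)$. If this does not happen and $D=C$, then Step~2 outputs exactly $K$.
\end{proof}

\section{Lower bounds} \label{sec:lb}

Let $A$ make at most $q$ queries. We run $A$, with the same coins, on $G_K$ and on $G_L$ for a suitable random set $L$. The pair $(K,L)$ is always independent of $G_\emptyset$ and the coins.

\begin{lemma}[Comparing two runs]\label{lem:compare}
Suppose that, conditionally on any value of $L$, each pair of vertices is contained in exactly one of $K$ and $L$ with probability at most $p$. Then
\[
\p\big(A(G_K)\ne A(G_L)\big)\le pq .
\]
If moreover $\p(K=T\mid L)\le b$ for every $T\subseteq[n]$ and every value of $L$, then $\p(A(G_K)=K)\le pq+b$.
\end{lemma}

\begin{proof}
Condition on $L$, $G_\emptyset$, and the coins. This fixes the queries and the output of the run on $G_L$, while $K$ still has its conditional law given $L$. With probability at least $1-pq$, none of these queries is contained in exactly one of $K$ and $L$. In that case $G_K$ answers each of them as $G_L$ does, so the two runs coincide. For the second claim, the fixed output $A(G_L)$ equals $K$ with probability at most~$b$.
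\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}(a)]
Take $L=\emptyset$. A given pair is contained in $K$ with probability $\frac{k(k-1)}{n(n-1)}\le k^2/n^2$. If the two runs give the same output, then one of them errs. Hence
\[
R(A)\ge\p\big(A(G_K)=A(G_\emptyset)\big)\ge1-qk^2/n^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finding}(a)]
With $L=\emptyset$, Lemma~\ref{lem:compare} applies with $p=k^2/n^2$ and $b=1/\binom nk\le1/n$.

For a second choice of $L$, pick a uniformly random vertex $v$ in the smaller of $K$ and $[n]\setminus K$ (in $K$ if they have equal size), and move it to the other side: $L:=K\triangle\{v\}$. All possible values of $(K,v)$, and hence of $(L,v)$, are equally likely. So, given $L$, the vertex $v$ is uniform on the larger of $L$ and $[n]\setminus L$, which has more than $n/2$ elements. A pair contained in exactly one of $K$ and $L$ must contain $v$, and different values of $v$ give different sets $K=L\triangle\{v\}$. Thus Lemma~\ref{lem:compare} applies with $p=4/n$ and $b=2/n$.

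Taking the better of the two choices,
\[
\p\big(A(G_K)=K\big)\le\min\Big\{\frac{q}{n^2/k^2},\,\frac{4q}{n}\Big\}+\frac2n\le\frac{5q}{n^2/k^2+n}+\frac2n . \qedhere
\]
\end{proof}

Nothing in this section uses the distribution of $G_\emptyset$. Both lower bounds therefore hold for every background graph that is independent of $K$, even if that graph is shown to the algorithm in advance.

\end{document}
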